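\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\HH{\mathbb{H}}
\def\LL{\mathbb{L}}
\def\BB{\mathbb{B}}
\def\TT{\mathbb{T}}
\def\sgn{{\rm sgn}}
\def\dd{\,{\rm d}}
\def\1{\mathbf{1}}
\newcommand{\wt}[1]{\langle #1\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Parameter Free Tests for Ergodic Diffusion Processes with Non-Smooth Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Cram\'er-von Mises tests, with the maximum likelihood estimator
plugged in, for an ergodic diffusion whose trend is known up to shift and
scale. Kutoyants showed that they are asymptotically parameter free for the
trend $-\beta\,\sgn(x-\alpha)|x-\alpha|^\gamma$ with known $\gamma\ge1$ or
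$0\le\gamma<\frac12$. We prove this for trends of general shape under a metric
(doubling) condition, which allows jumps, cusps and poles. The power trend is
covered for all $\gamma>-\frac12$, including the open case $\gamma=\frac12$,
and we obtain tests of the right level when $\gamma$ is unknown too. We also
show that only shift-scale families have a parameter free limit process, and
that the metric condition cannot be omitted: the tests break down for a shape
which is H\"older of every order less than one.
\end{abstract}

\section{Introduction}

We observe a trajectory of the ergodic diffusion process
\begin{equation}\label{sde}
{\rm d}X_t=S(X_t)\dd t+\sigma\dd W_t,\qquad X_0,\qquad 0\le t\le T,
\end{equation}
and test the hypothesis ${\cal H}_0$ that $S$ belongs to a given family
$\{S_\vartheta,\ \vartheta\in\Theta\}$ against a nonparametric alternative. The
constant $\sigma$ is known, and after dividing $X$ by it we take $\sigma=1$.
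Our main object is the {\it shift-scale family}
\begin{equation}\label{ls}
S_\vartheta(x)=\lambda\,s\bigl(\lambda(x-\alpha)\bigr),\qquad\vartheta=(\alpha,\lambda),
\end{equation}
with a known {\it shape} $s$. The shape $s_\gamma(y)=-\sgn(y)|y|^\gamma$ gives
the power trend
\begin{equation}\label{pow}
S_\vartheta(x)=-\beta\,\sgn(x-\alpha)|x-\alpha|^\gamma,\qquad\beta=\lambda^{\gamma+1}.
\end{equation}

Write $f_\vartheta,F_\vartheta$ for the invariant density and distribution
function, $\hat f_T,\hat F_T$ for their empirical versions, and
$\hat\vartheta_T$ for the maximum likelihood estimator (MLE). The tests reject
for large values of
\begin{equation}\label{stat}
\Delta_T=\hat\lambda_T^2\,T\int\bigl[\hat F_T-F_{\hat\vartheta_T}\bigr]^2\dd F_{\hat\vartheta_T},
\qquad
\delta_T=T\int\bigl[\hat f_T-f_{\hat\vartheta_T}\bigr]^2\dd F_{\hat\vartheta_T}.
\end{equation}
They are {\it asymptotically parameter free} (APF) if the limit laws of these
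statistics do not involve $\vartheta$. For $\varepsilon\in(0,1)$, let
${\cal K}^*_\varepsilon$ be the class of tests $\psi_T$ such that
$$
\lim_{T\to\infty}\ \sup_{\vartheta\in\mathbb K}\bigl|\Ex_\vartheta\psi_T-\varepsilon\bigr|=0
\qquad\mbox{for every compact }\mathbb K\subset\Theta .
$$

Kutoyants \cite[Theorem 1]{K14} proved that for the trend \eqref{pow} with
known $\gamma\ge1$ the test based on $\Delta_T$ is APF and has limit level
$\varepsilon$ at each $\vartheta$. He also treated $\delta_T$ and the range
$0\le\gamma<\frac12$, and indicated how to adapt the proof to
$\frac12<\gamma<1$. He left the case $\gamma=\frac12$ open, with a conjectured
limit, and asked for other models with APF tests. We prove the following.

\begin{itemize}
\item Both tests are APF, consistent and in ${\cal K}^*_\varepsilon$ for every
shape with regular tails such that the family \eqref{ls} is a doubling set in
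$L^2$ (Theorem \ref{T2}). Shapes with finitely many jumps, cusps and square
integrable poles are included.
\item For the power trend this covers all $\gamma>-\frac12$, which is the whole
range where the trend is locally square integrable. The conjecture for
$\gamma=\frac12$ is true. If $\gamma$ is unknown, its MLE can be put into the
threshold, and the level is attained uniformly across $\gamma=\frac12$
(Theorem \ref{T3}).
\item Only shift-scale families have a parameter free limit process
(Proposition \ref{P3}). Without the doubling condition the result is false,
even for a shape which is H\"older of all orders $\kappa<1$ (Theorem \ref{T4}).
\end{itemize}

The proofs in \cite{K14} start from the limit theory of the MLE, which has to be
known separately for each type of singularity. We avoid this. The invariant
density is one derivative smoother than the trend, so it remains differentiable
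in $\vartheta$ when the Fisher information is infinite. A weak compactness
argument then gives a single expansion of the MLE for regular, singular and
borderline families (Theorem \ref{T1}).

For i.i.d.\ observations, the effect of estimated parameters and the special
role of shift and scale are classical \cite{KKW,Dur}. Darling \cite{Dar} noticed
that an estimator which converges faster than the usual rate does not affect
the limit. For ergodic diffusions, Negri and Zhou \cite{NZ} obtained APF tests
for the shift of a continuously differentiable trend. Kleptsyna and Kutoyants
\cite{KK} found the limit of the empirical density with estimated parameter and
transformed it into an asymptotically distribution free test; see \cite{K16}
for another such test. These two works require two continuous derivatives of
the trend in $\vartheta$, which excludes \eqref{pow} for all $\gamma<1$. The
estimation of the position of a cusp is studied in \cite{DK,Fuj} and surveyed in
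\cite{DKKN}. The use of a metric dimension to obtain rates goes back to Le Cam
\cite{LC}, and the entropy method for martingales and diffusions that we use is
that of \cite{Nis,vZ,VZ}.

\section{Preliminaries}

Put $\wt x=1+|x|$. The letters $C,c$ denote positive constants, and $a\asymp b$
means $cb\le a\le Cb$. By $H^1$ we denote the Sobolev space of functions in
$L^2$ with derivative in $L^2$. We work with sets ${\cal S}$ of trends
satisfying the following condition.

\medskip
${\cal A}.$ {\it The set ${\cal S}$ is bounded in $L^2_{loc}$. For some $A$ and
$p\ge1$ we have $|S(x)|\le C|x|^p$ for $|x|\ge A$, $S\in{\cal S}$. Moreover,
$\sup_{S\in{\cal S}}xS(x)\to-\infty$ as $|x|\to\infty$.}
\medskip

Then \eqref{sde} has a unique weak solution \cite[Section 5.5]{KS}. It is
ergodic, with invariant density $f(x)$ proportional to
$\exp\{2\int_0^xS\}$ and distribution function $F$. Its local time
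$\Lambda_t(x)$ is jointly continuous, and we set
$$
\hat f_T(x)=\frac{\Lambda_T(x)}T,\qquad
\hat F_T(x)=\int_{-\infty}^x\hat f_T,\qquad
M_T(g)=\frac1{\sqrt T}\int_0^Tg(X_t)\dd W_t .
$$
The quadratic variation of $M_T(g)$ is $\int g^2\hat f_T$, which is finite for
$g\in L^2_{loc}$. In particular, for a given initial law, the laws of the
observations under different trends are equivalent \cite[Chapter 7]{LS}.

We assume only that the laws of $X_0$ form a tight family, so a fixed and a
stationary start are both allowed. Our conclusions concern convergence in
probability or in law. By conditioning we may therefore assume in the proofs
that $X_0$ is bounded.

Fix $n\ge2p+2$. We use the Hilbert spaces
$$
\HH=L^2\bigl(\wt x^{-n}{\rm d}x\bigr),\qquad\LL=L^2\bigl(\wt x^{2}{\rm d}x\bigr),
$$
and the space $\BB$ of continuous functions $z$ with $\wt x^nz(x)\to0$ at
infinity, normed by $\|z\|_\BB=\sup\wt x^n|z(x)|$. The embeddings
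$\BB\subset\LL\subset L^1$ are continuous. The norm of $\HH$ is written
$\|\cdot\|$, and $(g,h)_f=\int ghf$.

The It\^o-Tanaka formula gives the known representation (see \cite{K04})
\begin{equation}\label{rep}
\zeta_T(x):=\sqrt T\bigl(\hat f_T(x)-f(x)\bigr)
=M_T(k_x)-\frac1{\sqrt T}\int_{X_0}^{X_T}k_x(y)\dd y,
\end{equation}
where
$$
k_x(y)=2f(x)\,\frac{F(y)-\1_{\{y>x\}}}{f(y)} .
$$
Functional limit theorems for $\zeta_T$ can be found in \cite{K04,VZ}. We need
a weighted version in which the trend may vary with $T$.

\begin{lemma}\label{L1}
Let the observations have trend $S_T$, where $S_T\to S$ in $L^2_{loc}$ within a
set satisfying ${\cal A}$. Let $\zeta_T$ be centered at the invariant density
of $S_T$, and let $f,k_x$ correspond to $S$.

{\rm(a)} The family $\zeta_T$, $T\geq 1$, is tight in $\BB$,
$\zeta_T(x)=M_T(k_x)+o_P(1)$ for each $x$, and $\|\hat f_T-f\|_\BB=o_P(1)$.

{\rm(b)} If $g_{T,1},\dots,g_{T,r}$ are bounded in $\HH$ and
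$(g_{T,i},g_{T,j})_f\to\Sigma_{ij}$, then
$(M_T(g_{T,j}))_{j\le r}\Longrightarrow{\cal N}(0,\Sigma)$.
\end{lemma}
{\bf Proof.} We first derive bounds which hold for any $m\ge1$, uniformly over
the set of trends. By ${\cal A}$, the value $f(0)$ is bounded away from $0$ and
$\infty$, and
$$
f(x)/f(y)\le C_m\wt y^m\wt x^{-m}\qquad\mbox{for $y$ between $0$ and $x$}.
$$
Hence $f(x)\le C_m\wt x^{-m}$. Also $1-F(y)\le C\wt yf(y)$ for $y\ge0$ and
$F(y)\le C\wt yf(y)$ for $y\le0$. Therefore
\begin{equation}\label{kb}
|k_x(y)|\le C_m\wt y^m\wt x^{-m}\qquad\mbox{for all }x,y.
\end{equation}
Take a smooth $V\ge0$ which is constant on $[-A,A]$ and equals $|x|^{m+2}$ for
large $|x|$. Then $\frac12V''+SV'\le C_m-\wt x^m$, and the It\^o formula gives
\begin{equation}\label{mom}
\Ex\wt{X_T}^m+\int_0^T\Ex\wt{X_t}^m\dd t\le C_mT,\qquad T\ge1 .
\end{equation}
By \eqref{rep}--\eqref{mom} and the Burkholder inequality,
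$\Ex\zeta_T(x)^4\le C_m\wt x^{-m}$. The same bound follows for $\Ex\hat f_T(x)^4$.

For $0\le x<x'\le x+1$ we have
$$
k_{x'}-k_x=\Bigl(\frac{f(x')}{f(x)}-1\Bigr)k_x+\frac{2f(x')}{f}\,\1_{(x,x']} .
$$
The factor in parentheses is $O(\wt x^p|x'-x|^{1/2})$. The last term is at most
$C\1_{(x,x']}$, so its contribution to \eqref{rep} has fourth moment at most
$$
C\,\Ex\Bigl(\int_x^{x'}\hat f_T\Bigr)^2+CT^{-2}|x'-x|^4\,\Pb\bigl(|X_0|\vee|X_T|\ge x\bigr).
$$
Thus $\Ex|\zeta_T(x')-\zeta_T(x)|^4\le C_m|x'-x|^2\wt x^{-m}$, and likewise on
the negative half-line. Kolmogorov's criterion gives tightness on compact
intervals and $\Ex\sup_{[j,j+1]}\zeta_T^4\le C_m\wt j^{-m}$. Since $m$ is
arbitrary, $\zeta_T$ is tight in $\BB$.

The invariant density of $S_T$ tends to $f$ locally uniformly, and by the tail
bound also in $\BB$. Hence $\|\hat f_T-f\|_\BB=o_P(1)$. We have
\begin{equation}\label{br}
\Bigl|\int gh\,\hat f_T-(g,h)_f\Bigr|\le\|\hat f_T-f\|_\BB\,\|g\|\,\|h\|,
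\end{equation}
so (b) follows from the central limit theorem for stochastic integrals.
Finally, the kernel of $S_T$ tends to $k_x$ in $\HH$, by \eqref{kb} with $m=1$.
The last term of \eqref{rep} tends to zero by \eqref{kb} and \eqref{mom}. This
completes the proof of (a).
\eop

\begin{lemma}\label{L2}
Let $0<r\le R$, and let ${\cal G}\subset\HH$ satisfy $\sup_{\cal G}\|g\|\le r$.
Suppose that for each $\nu\le R$ it is covered by $(C_0R/\nu)^D$ balls of radius
$\nu$. Then $M_T$ has a continuous version on ${\cal G}$, and for all $K,T>0$
$$
\Ex\Bigl[\1_{\{\|\hat f_T\|_\BB\le K\}}\sup_{g\in{\cal G}}|M_T(g)|\Bigr]
\le C(C_0,D)\,r\sqrt{K\ln(2R/r)} .
$$
\end{lemma}
{\bf Proof.} Stop the integrals when $\|\Lambda_t\|_\BB$ first exceeds $KT$.
This changes nothing on the event $\{\|\hat f_T\|_\BB\le K\}$. The stopped
integral $M_T^*(g)$ is linear in $g$ and has quadratic variation at most
$K\|g\|^2$. Hence
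$$
\Pb\bigl(|M^*_T(g)-M^*_T(g')|>x\bigr)\le2\exp\bigl\{-x^2/(2K\|g-g'\|^2)\bigr\}.
$$
Dudley's bound for sub-Gaussian processes \cite[Corollary 2.2.8]{VW}, applied
on ${\cal G}\cup\{0\}$, gives continuity and bounds the expected supremum by
$C\sqrt K\int_0^r\sqrt{\ln(2R/\nu)}\dd\nu$. As $K\to\infty$, the events above
exhaust the probability space.
\eop

Now let $\Theta\subset\mathbb R^d$ be bounded, open and convex. Consider a
family $S_\vartheta$, $\vartheta\in\bar\Theta$, with the metric
$\rho(\vartheta,\vartheta')=\|S_\vartheta-S_{\vartheta'}\|$. We ask for
differentiability of the density, not of the trend.

\medskip
${\cal R}.$ {\it The family satisfies ${\cal A}$, the map
$\vartheta\mapsto S_\vartheta\in\HH$ is continuous and one-to-one, and
$|S_\vartheta(x)-S_{\vartheta'}(x)|\le C|x|^p|\vartheta-\vartheta'|$ for
$|x|\ge A$. The map $\vartheta\mapsto f_\vartheta\in\LL$ is continuously
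differentiable on $\bar\Theta$, and its derivative $\dot f_{\vartheta,v}$ in any
direction $v\ne0$ is not zero.}
\medskip

Define the {\it score} as a derivative in $x$ in the sense of distributions, and
single out the directions in which it belongs to $\HH$:
$$
h_{\vartheta,v}=\frac12\Bigl(\frac{\dot f_{\vartheta,v}}{f_\vartheta}\Bigr)',\qquad
V_\vartheta=\{v:\ h_{\vartheta,v}\in\HH\},\qquad
\TT_\vartheta=\{h_{\vartheta,v}:\ v\in V_\vartheta\}.
$$
For a smooth family, $h_{\vartheta,v}$ is the derivative of $S_\vartheta$ in the
direction $v$. In general, $V_\vartheta$ plays the role of the subspace of
finite Fisher information. Its dimension may change with $\vartheta$. We omit
the index $\vartheta$ when it is fixed.

\begin{lemma}\label{L3}
Assume ${\cal R}$.

{\rm(a)} Let $\vartheta_j,\vartheta_j'\to\vartheta$, $t_j\to0+$ and
$(\vartheta_j'-\vartheta_j)/t_j\to v$. If
$q_j=(S_{\vartheta_j'}-S_{\vartheta_j})/t_j$ is bounded in $\HH$, then
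$v\in V_\vartheta$ and $q_j\to h_{\vartheta,v}$ weakly in $\HH$. Moreover,
$h_{\vartheta,v}=0$ only for $v=0$.

{\rm(b)} For all $\vartheta,\vartheta',\vartheta''\in\bar\Theta$,
$$
|\vartheta-\vartheta'|\le C\rho(\vartheta,\vartheta'),\qquad
\rho(\vartheta,\vartheta')^2\le C\int(S_\vartheta-S_{\vartheta'})^2f_{\vartheta''} .
$$
\end{lemma}
{\bf Proof.} Both $f_{\vartheta_j}$ and $f_{\vartheta_j'}$ tend to
$f_\vartheta>0$ locally uniformly. By ${\cal R}$ and the mean value theorem for
the logarithm,
$$
(\ln f_{\vartheta_j'}-\ln f_{\vartheta_j})/t_j\longrightarrow\dot f_v/f_\vartheta
\qquad\mbox{in }L^2_{loc}.
$$
As $2S=(\ln f)'$, we get $q_j\to h_v$ in the sense of distributions. Bounded
sets of $\HH$ are weakly relatively compact, so $h_v\in\HH$ and the convergence
is weak. If $h_v=0$, then $\dot f_v$ is a multiple of $f_\vartheta$. Since
$\int\dot f_v=0$, it vanishes, and $v=0$.

Suppose that $\rho(\vartheta_j,\vartheta_j')/|\vartheta_j-\vartheta_j'|\to0$. By
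compactness and injectivity, the two sequences have a common limit along a
subsequence. Part (a) with $t_j=|\vartheta_j-\vartheta_j'|$ then gives a unit
vector $v$ with $h_v=0$, which is impossible. This proves the first inequality.
Consequently the region $|x|>B\ge A$ contributes at most
$CB^{-1}|\vartheta-\vartheta'|^2\le\rho^2/2$ to $\rho^2$ if $B$ is large. On
$[-B,B]$ the densities are bounded from below, and the second inequality
follows.
\eop

We need two more conditions.

\medskip
${\cal T}.$ {\it For every $\vartheta_0\in\Theta$ and $h\in\TT_{\vartheta_0}$,}
$$
\min_{\vartheta'\in\bar\Theta}\|S_{\vartheta'}-S_\vartheta-th\|=o(t)
\qquad\mbox{as }(t,\vartheta)\to(0+,\vartheta_0).
$$

${\cal D}.$ {\it There is a number $N_0$ such that every ball of
$(\bar\Theta,\rho)$ is covered by $N_0$ balls of half its radius.}
\medskip

Condition ${\cal T}$ says that the scores belong to the Clarke tangent cone of
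the family. Such cones were used for constrained estimation in \cite{Gey}.
Condition ${\cal D}$ is the {\it doubling} condition. For shift-scale families,
${\cal R}$ and ${\cal T}$ will hold automatically.

Under ${\cal D}$, a ball of radius $R$ is covered by $(2R/\nu)^D$ balls of
radius $\nu\le R$, where $D=\log_2N_0$. By Lemma \ref{L2}, the log-likelihood
$$
L_T(\vartheta)=\int_0^TS_\vartheta(X_t)\dd X_t-\frac12\int_0^TS_\vartheta(X_t)^2\dd t
$$
has a continuous version. The MLE $\hat\vartheta_T$ is any measurable maximizer
of this version on $\bar\Theta$.

\section{Asymptotically Parameter Free Tests}

\subsection{The Empirical Density with Estimated Parameter}

Let $w$ be a two-sided Wiener process and put
$B_\vartheta(g)=\int g\sqrt{f_\vartheta}\dd w$. Let $\Pi_\vartheta$ be the
orthogonal projection of $L^2(f_\vartheta)$ onto $\TT_\vartheta$. With $k_x$
corresponding to $S_\vartheta$, define
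$$
\zeta_\vartheta(x)=B_\vartheta(k_x-\Pi_\vartheta k_x),\qquad
\eta_\vartheta(x)=\int_{-\infty}^x\zeta_\vartheta(y)\dd y .
$$
Choose a basis $v_1,\dots,v_r$ of $V_\vartheta$ whose scores are orthonormal in
$L^2(f_\vartheta)$. The case $r=0$ is allowed.

\begin{theorem}\label{T1}
Assume ${\cal R},{\cal T},{\cal D}$, and let $\vartheta_T\to\vartheta\in\Theta$.
Under $\Pb_{\vartheta_T}$ we have
$\rho(\hat\vartheta_T,\vartheta_T)=O_P(T^{-1/2})$ and
\begin{equation}\label{mle}
\sqrt T(\hat\vartheta_T-\vartheta_T)=\sum_{j=1}^rM_T(h_{v_j})\,v_j+o_P(1).
\end{equation}
Moreover, $\sqrt T(\hat f_T-f_{\hat\vartheta_T})\Longrightarrow\zeta_\vartheta$
in $\LL$, and
$\sqrt T(\hat F_T-F_{\hat\vartheta_T})\Longrightarrow\eta_\vartheta$ in the
uniform norm.
\end{theorem}
{\bf Proof.} Put $f=f_\vartheta$. To each $\theta\in\bar\Theta$ attach
$$
u=\sqrt T(\theta-\vartheta_T),\qquad q=\sqrt T(S_\theta-S_{\vartheta_T}),
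$$
and let $\hat u,\hat q$ correspond to the MLE. Let $Q_T(R)$ be the set of those
$q$ with $\|q\|\le R$. By ${\cal D}$, it is covered by $(2R/\nu)^D$ balls of
radius $\nu\le R$, for all $T$ and $R$. We have
$$
L_T(\theta)-L_T(\vartheta_T)=Z_T(q):=M_T(q)-\frac12\int q^2\hat f_T .
$$
By Lemma \ref{L1}, there are numbers $\nu_T\to0$ for which the event
$\Omega_T=\{\|\hat f_T-f\|_\BB\le\nu_T\}$ has probability tending to one.

\smallskip
{\it Step 1: $\hat q$ and $\hat u$ are bounded in probability.} By \eqref{br} and
Lemma \ref{L3}(b), for large $T$ we have $\frac12\int q^2\hat f_T\ge c\|q\|^2$ on
$\Omega_T$, for all $q$ at once. Since $Z_T(\hat q)\ge0$, Lemma \ref{L2} gives
$$
\Pb\bigl(\|\hat q\|>2^J,\ \Omega_T\bigr)
\le\sum_{j\ge J}\Pb\Bigl(\sup_{Q_T(2^{j+1})}M_T\ge c\,4^j,\ \Omega_T\Bigr)\le C2^{-J}.
$$
So $\|\hat q\|=O_P(1)$, and $|\hat u|\le C\|\hat q\|$ by Lemma \ref{L3}(b).

\smallskip
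{\it Step 2: the singular directions disappear.} Let $u^\circ$ be the Euclidean
projection of $u$ onto $V_\vartheta$. For fixed $R$ and $h\in\HH$ we claim that
\begin{equation}\label{weak}
\sup_{q\in Q_T(R)}\Bigl(|u-u^\circ|+\bigl|(q-h_{u^\circ},h)_f\bigr|\Bigr)\longrightarrow0 .
\end{equation}
Indeed, any sequence of such pairs $(u,q)$ with $T\to\infty$ has a subsequence
along which $u$ tends to some $v$. By Lemma \ref{L3}(a), $v\in V_\vartheta$ and
$q\to h_v$ weakly. Then $u^\circ\to v$ as well. The functional $(\cdot,h)_f$ is
continuous on $\HH$, which proves \eqref{weak}.

\smallskip
{\it Step 3: a substitute for the likelihood equation.} Fix
$h\in\TT_\vartheta$ and $R$. By ${\cal T}$ with $t=T^{-1/2}$, there are numbers
$r_T\to0$ with the following property. For large $T$ and every $q\in Q_T(R)$,
some $q'\in Q_T(R+\|h\|+1)$ satisfies $\|q'-q-h\|\le r_T$.

The set of all such remainders $q'-q-h$ satisfies the covering assumption of
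Lemma \ref{L2}, with exponent $2D$ and constants independent of $T$. Hence the
supremum of $|M_T|$ over this set is $o_P(1)$. Together with \eqref{br}, this
gives, uniformly in $q\in Q_T(R)$,
$$
Z_T(q')-Z_T(q)=M_T(h)-(q,h)_f-\tfrac12(h,h)_f+o_P(1).
$$
For $q=\hat q$ the left side is not positive. By Step 1, therefore,
$$
M_T(h)-(\hat q,h)_f\le\tfrac12(h,h)_f+o_P(1).
$$
Apply this to $\pm th$, divide by $t>0$, and let $t\to0$ after $T\to\infty$. We
obtain $(\hat q,h)_f=M_T(h)+o_P(1)$. By \eqref{weak},
$$
\hat u=\hat u^\circ+o_P(1),\qquad(h_{\hat u^\circ},h_{v_j})_f=M_T(h_{v_j})+o_P(1).
$$
The scalar product on the left is the $j$th coordinate of $\hat u^\circ$ in the
chosen basis. This proves \eqref{mle}.

\smallskip
{\it Step 4: the limit.} By ${\cal R}$,
$\sqrt T(\hat f_T-f_{\hat\vartheta_T})=\zeta_T-\dot f_{\hat u}+o_P(1)$ in $\LL$.
By \eqref{mle} and Lemma \ref{L1}, this converges in law to
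\begin{equation}\label{lim}
B_\vartheta(k_x)-\sum_jB_\vartheta(h_{v_j})\,\dot f_{v_j}(x).
\end{equation}
For $v\in V_\vartheta$ put $g=\dot f_v/f$, so that $g'=2h_v$ and $\int gf=0$. The
function $\int_0^z|g'|$ grows at most polynomially, so Fubini's theorem gives
$$
\frac{(k_x,h_v)_f}{f(x)}
=\int f(z)\int\bigl(\1_{\{y>z\}}-\1_{\{y>x\}}\bigr)g'(y)\dd y\dd z
=g(x)-\int gf=g(x).
$$
Thus $(k_x,h_v)_f=\dot f_v(x)$, and \eqref{lim} equals $\zeta_\vartheta(x)$. The
last assertion follows by integration, since $\LL\subset L^1$.
\eop

{\bf Remark.} Step 1 only needs $L_T(\hat\vartheta_T)$ to be within $O_P(1)$ of
the maximum, and Step 3 needs it to be within $o_P(1)$. Hence the theorem remains
true if the term $\ln f_\vartheta(X_0)$ of the stationary likelihood is added to
$L_T$.

\subsection{Case of a General Shape}

Call a shape $s\in L^2_{loc}$ {\it admissible} if $ys(y)\to-\infty$ as
$|y|\to\infty$ and if, outside some bounded interval, $s$ is locally absolutely
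continuous with $|s(y)|+|ys'(y)|\le C|y|^p$. Inside that interval nothing beyond
square integrability is required.

Consider the family \eqref{ls} on the bounded rectangle
$\Theta=(a_1,a_2)\times(l_1,l_2)$, $l_1>0$. The index $0$ refers to the trend $s$
itself. We shall see that its space of scores is
\begin{equation}\label{T0}
\TT_0=\bigl\{((a+by)s)':\ a,b\in\mathbb R,\ (a+by)s\in H^1_{loc}\bigr\}.
\end{equation}
It has dimension two if $s\in H^1_{loc}$. It has dimension one if
$s\notin H^1_{loc}$ but $(y-y_1)s\in H^1_{loc}$ for some $y_1$. In all other cases,
for instance if $s$ has two jumps, $\TT_0=\{0\}$ and estimating the two
parameters has no effect on the limit. Put
$$
\Delta=\int\eta_0^2\dd F_0,\qquad\delta=\int\zeta_0^2\dd F_0,\qquad
\Pb(\Delta>c_\varepsilon)=\Pb(\delta>d_\varepsilon)=\varepsilon .
$$
The functions $k_x$ span an infinite dimensional space, so $\zeta_0\ne0$. Hence
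$\Delta$ and $\delta$ are nontrivial weighted sums of independent $\chi^2_1$
variables. Their distribution functions are continuous and strictly increasing on
$[0,\infty)$, and the thresholds are well defined. They depend only on $s$ and
$\varepsilon$.

\begin{theorem}\label{T2}
Let $s$ be admissible and let the family \eqref{ls} satisfy ${\cal D}$. Then the
tests $\1_{\{\Delta_T>c_\varepsilon\}}$ and $\1_{\{\delta_T>d_\varepsilon\}}$ are
APF and belong to ${\cal K}^*_\varepsilon$. They are consistent against every
trend which satisfies ${\cal A}$ and is not of the form $S_\vartheta$,
$\vartheta\in\bar\Theta$.
\end{theorem}
{\bf Proof.} We first check ${\cal R}$ and ${\cal T}$, without using ${\cal D}$.
Write $y=\lambda(x-\alpha)$ and $U_\vartheta g(x)=\lambda g(y)$. Then
$S_\vartheta=U_\vartheta s$ and $f_\vartheta=U_\vartheta f_0$. The operators
$U_\vartheta$ are strongly continuous in $\vartheta$ on $\HH$ and on $\LL$. The
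tail conditions follow from admissibility. The parameter is determined by the
mean and the variance of $f_\vartheta$.

The functions $f_0'=2sf_0$ and $(yf_0)'$ belong to $\LL$. Hence $f_\vartheta$ is
continuously differentiable in $\LL$, and with $a=-\lambda v_1$, $b=v_2/\lambda$,
$$
\dot f_{\vartheta,v}=U_\vartheta\bigl[((a+by)f_0)'\bigr],\qquad
h_{\vartheta,v}=U_\vartheta\bigl[((a+by)s)'\bigr].
$$
The first function vanishes only if $a=b=0$. This proves ${\cal R}$, formula
\eqref{T0} and the equality $\TT_\vartheta=U_\vartheta\TT_0$.

Let $g=((a+by)s)'\in\TT_0$, and let $\phi_t$ be the flow of the equation
$\dot y=a+by$. It consists of affine maps, so we can define $\vartheta(t)$ by
$\lambda(t)(x-\alpha(t))=\phi_t(\lambda(x-\alpha))$. Differentiating
$\frac12\ln f_0(\phi_t(y))$ in $t$ and then in $x$ gives
$$
S_{\vartheta(t)}-S_\vartheta=\int_0^tU_{\vartheta(r)}g\dd r
$$
in the sense of distributions, and hence in $\HH$. As
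$(t,\vartheta)\to(0,\vartheta_0)$, the right side is $tU_{\vartheta_0}g+o(t)$. This
is ${\cal T}$.

Now let $\vartheta_T\to\vartheta\in\Theta$. Theorem \ref{T1} applies, and
$f_{\hat\vartheta_T}\to f_\vartheta$ in $\BB$ in probability. Therefore
\begin{equation}\label{conv}
\Delta_T\Longrightarrow\lambda^2\int\eta_\vartheta^2\dd F_\vartheta,\qquad
\delta_T\Longrightarrow\int\zeta_\vartheta^2\dd F_\vartheta .
\end{equation}
The substitution $y=\lambda(x-\alpha)$ is an isometry of $L^2(f_0)$ onto
$L^2(f_\vartheta)$. It carries $\TT_0$ onto $\TT_\vartheta$, and the kernel $k_y$ of
$s$ to the kernel $k_x$ of $S_\vartheta$. So the processes $\zeta_\vartheta(x)$ and
$\lambda\eta_\vartheta(x)$ have the laws of $\zeta_0(y)$ and $\eta_0(y)$, and the
limits in \eqref{conv} have the laws of $\Delta$ and $\delta$. Since
$\vartheta_T$ was arbitrary, the levels converge uniformly on compact sets.

Under an alternative with invariant distribution function $F$, the integral
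$\int(F-F_\vartheta)^2{\rm d}F_\vartheta$ is continuous and positive on
$\bar\Theta$. By Lemma \ref{L1}, $\Delta_T\ge cT$ with probability tending to
one. The same argument applies to $\delta_T$.
\eop

Here is a criterion for the doubling condition.

\begin{proposition}\label{P1}
Let $s=s_{(0)}+s_{(1)}+\dots+s_{(m)}$ be admissible, where $m\ge0$ and
$s_{(0)}\in H^1_{loc}$. Suppose that $s_{(1)},\dots,s_{(m)}\in L^2$ have disjoint
compact supports and that $(y-y_i)s_{(i)}\in H^1$ for some points $y_i$. Suppose
also that, for some $\kappa\in(0,1]$, the moduli
$\omega_i(z)=\|s_{(i)}(\cdot+z)-s_{(i)}\|_{L^2}$ satisfy
\begin{equation}\label{om}
\omega_i(tz)\le Ct^\kappa\omega_i(z),\qquad0<t,z\le1 .
\end{equation}
Then ${\cal D}$ holds.
\end{proposition}
{\bf Proof.} Put $x_i=\alpha+y_i/\lambda$. Then
$U_\vartheta s_{(i)}(x)=\lambda s_{(i)}(y_i+\lambda(x-x_i))$. For fixed $x_i$ this
element of $L^2$ is Lipschitz in $\lambda$, because $(y-y_i)s_{(i)}\in H^1$. Hence
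$$
\|U_\vartheta s_{(i)}-U_{\vartheta'}s_{(i)}\|_{L^2}
=\sqrt\lambda\;\omega_i(\lambda|x_i-x_i'|)+O(|\vartheta-\vartheta'|).
$$
Subadditivity of $\omega_i$ and \eqref{om} give
$\omega_i(\lambda z)\asymp\omega_i(z)$ for small $z$. For close
$\vartheta,\vartheta'$, the $m$ differences above have disjoint supports inside a
fixed interval. Also $U_\vartheta s_{(0)}\in\HH$ is Lipschitz in $\vartheta$. With
Lemma \ref{L3}(b) we get, for close $\vartheta,\vartheta'$,
$$
\rho(\vartheta,\vartheta')\asymp|\vartheta-\vartheta'|+\sum_i\omega_i(|x_i-x_i'|).
$$
On a closed ball of small radius $r$, the coordinates $\alpha,\lambda$ therefore
vary by at most $Cr$, and the oscillation $z_i$ of $x_i$ satisfies
$\omega_i(z_i)\le Cr$. Cut the range of each of these $m+2$ quantities into $N$
equal parts. By \eqref{om}, the ball splits into at most $N^{m+2}$ sets of
diameter at most $CN^{-\kappa}r$. This is less than $r/2$ for a large fixed $N$.
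Radii bounded from below are handled by compactness.
\eop

The case $m=0$ contains all locally Lipschitz admissible shapes. Next, let
$s_{(i)}\notin H^1$ be smooth away from $y_i$, with
$s_{(i)}(y_i+z)=c_\pm|z|^{\gamma_i}$ for small $\pm z>0$. Then
$\omega_i(z)\asymp z^{\gamma_i+1/2}$ if $|\gamma_i|<\frac12$, and
$\omega_i(z)\asymp z\sqrt{\ln(2/z)}$ if $\gamma_i=\frac12$. Both moduli satisfy
\eqref{om}. So any finite number of jumps, cusps and poles, of possibly different
orders, is allowed.

\subsection{Case of the Power Trend, $\gamma>-\frac12$}

When $\gamma$ is unknown, we take $\vartheta=(\alpha,\beta,\gamma)$ in the bounded
set
$$
\Theta=(a_1,a_2)\times(b_1,b_2)\times(g_1,g_2),\qquad b_1>0,\quad g_1>-\tfrac12,
$$
and put $\hat\lambda_T=\hat\beta_T^{1/(\hat\gamma_T+1)}$ in \eqref{stat}. The spaces
of scores at $\alpha=0$, $\beta=1$ turn out to be spanned by the following
functions.
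\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
&$-\frac12<\gamma\le\frac12$&$\gamma>\frac12$\\\hline
$\gamma$ known&$s_\gamma$&$s_\gamma,\ |y|^{\gamma-1}$\\
$\gamma$ unknown&$s_\gamma,\ s_\gamma\ln|y|$&$s_\gamma,\ s_\gamma\ln|y|,\ |y|^{\gamma-1}$
\end{tabular}
\end{center}
For known $\gamma\ge1$ this gives the limit found in \cite[Theorem 1]{K14}. For
known $\gamma=\frac12$ it gives the limit conjectured in \cite[Section 3.3]{K14}.
Let $c_\varepsilon(\gamma)$ and $d_\varepsilon(\gamma)$ be the thresholds defined as
in Section 3.2, with $\TT_0$ taken from the second row.

\begin{theorem}\label{T3}
{\rm(a)} For every known $\gamma>-\frac12$, the conclusions of Theorem \ref{T2}
hold for the trend \eqref{pow}, with $\TT_0$ given by the first row of the table.

{\rm(b)} The functions $c_\varepsilon(\gamma)$, $d_\varepsilon(\gamma)$ are
continuous on $(-\frac12,\infty)$. For unknown $\gamma$, the tests
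$\1_{\{\Delta_T>c_\varepsilon(\hat\gamma_T)\}}$ and
$\1_{\{\delta_T>d_\varepsilon(\hat\gamma_T)\}}$ belong to ${\cal K}^*_\varepsilon$ and
are consistent in the sense of Theorem \ref{T2}.
\end{theorem}
{\bf Proof.} The shape $s_\gamma$ is admissible and $ys_\gamma\in H^1_{loc}$, while
$s_\gamma\in H^1_{loc}$ exactly when $\gamma>\frac12$. So (a) follows from
Theorem \ref{T2}, Proposition \ref{P1} and \eqref{T0}.

For (b) we verify the conditions of Theorem \ref{T1}. The density $f_\vartheta$ is
proportional to $\exp\{-2\beta|x-\alpha|^{\gamma+1}/(\gamma+1)\}$. Its three partial
derivatives, of which $\partial_\alpha f_\vartheta=-2S_\vartheta f_\vartheta$ is the
least regular, are continuous in $\LL$ and linearly independent. The other
requirements of ${\cal R}$ are immediate.

The derivatives $\partial_\beta S_\vartheta$ and $\partial_\gamma S_\vartheta$ exist
in $\HH$ and are continuous everywhere. The same is true of
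$\partial_\alpha S_\vartheta$ on the open set $\gamma>\frac12$. For
$\gamma\le\frac12$ the score of $\alpha$ is not in $\HH$. This gives the second row
of the table, and it gives ${\cal T}$ with $\vartheta'=\vartheta+tv$.

To prove ${\cal D}$, put $z_0=2(a_2-a_1)$ and
$$
\omega(\gamma,z)^2=z^2\int_z^{z_0}y^{2\gamma-2}\dd y,\qquad0<z\le z_0/2 .
$$
Note that $\omega(\gamma,z)^2\ge c(z^{2\gamma+1}+z^2)$. We claim that, uniformly in
$\gamma\in[g_1,g_2]$,
\begin{equation}\label{mod}
\|s_\gamma(\cdot-\alpha)-s_\gamma(\cdot-\alpha')\|\asymp\omega(\gamma,z),\qquad z=|\alpha-\alpha'| .
\end{equation}
The region $|x-\alpha|\le2z$ contributes at most $Cz^{2\gamma+1}$ to the squared
norm. Outside this region the difference is at most $Cz|x-\alpha|^{\gamma-1}$. This
gives the upper bound. For $\gamma\ge\frac14$, the lower bound follows from
$(y+z)^\gamma-y^\gamma\ge czy^{\gamma-1}$, $y\ge z$. For $\gamma\le\frac14$ we have
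$\omega^2\le2z^{2\gamma+1}$, and the interval between $\alpha$ and $\alpha'$, where
the two functions have opposite signs, already contributes $cz^{2\gamma+1}$.

Let $\kappa=\min(g_1+\frac12,\frac12)$ and $0<t\le1$. Since
$2\gamma-2\ge2\kappa-3$,
\begin{equation}\label{sc}
\omega(\gamma,tz)^2\le t^2\omega(\gamma,z)^2+t^2z^{2\gamma+1}\int_t^1y^{2\kappa-3}\dd y
\le Ct^{2\kappa}\omega(\gamma,z)^2 .
\end{equation}
Take a closed ball of radius $r$. By Lemma \ref{L3}(b), $\beta$ and $\gamma$ vary on
it by at most $Cr$. Let $z$ be the oscillation of $\alpha$ on the ball. The trend is
Lipschitz in $(\beta,\gamma)$ as an element of $\HH$. So \eqref{mod} and the
triangle inequality give $\omega(\gamma,z)\le Cr$ for every $\gamma$ occurring in
the ball. Cut the ranges of the three coordinates into $N$ equal parts. By
\eqref{mod} and \eqref{sc}, the resulting sets have diameter at most
$CN^{-\kappa}r$. This proves ${\cal D}$.

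Thus \eqref{conv} holds whenever $\vartheta_T\to\vartheta\in\Theta$. The
substitution $y=\lambda(x-\alpha)$ shows, as before, that the limit laws depend only
on $\gamma$.

Now let $\vartheta_j\to\vartheta$. Choose $T_j\uparrow\infty$ so that the law of
$\Delta_{T_j}$ under $\vartheta_j$ is within $1/j$ of the limit law at
$\vartheta_j$, in the L\'evy metric. By \eqref{conv} along this sequence, the limit
laws at $\vartheta_j$ converge to the one at $\vartheta$. Their distribution
functions are continuous and strictly increasing, so the quantile
$c_\varepsilon(\gamma)$ is continuous. This holds on all of $(-\frac12,\infty)$
because $g_1,g_2$ are arbitrary.

Consequently $c_\varepsilon(\hat\gamma_T)\to c_\varepsilon(\gamma)$ in
$\Pb_{\vartheta_T}$-probability, and the test is in ${\cal K}_\varepsilon^*$. The
threshold is bounded, so consistency follows as in Theorem \ref{T2}. The proof for
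$\delta_T$ is the same.
\eop

The exact rate of $\hat\alpha_T$ was not needed above, but at the critical exponent
it is now easy to find. The same logarithmic factor is known for a signal in white
noise; see \cite{DKKN}.

\begin{proposition}\label{P2}
If $\gamma=\frac12$ is known, then under $\Pb_\vartheta$
$$
\sqrt{T\ln T}\,(\hat\alpha_T-\alpha)\Longrightarrow{\cal N}(0,{\rm I}^{-1}),\qquad
{\rm I}=\beta^2f_\vartheta(\alpha)/4 .
$$
\end{proposition}
{\bf Proof.} Write the parameter as $(\alpha+a/\sqrt{T\ln T},\ \beta+b/\sqrt T)$. By
Theorem \ref{T1} and \eqref{mod}, the values of $a,b$ at the MLE are bounded in
probability. Put $g=s_{1/2}(\cdot-\alpha)$ and
$$
e_T(x)=\frac{\beta}{2\sqrt{|x-\alpha|\ln T}}\;\1_{\{T^{-1/2}<|x-\alpha|<1\}} .
$$
In the notation of Theorem \ref{T1}, $\|q-ae_T-bg\|\to0$ uniformly for bounded
$a,b$. It suffices to check this for $b=0$. The region $|x-\alpha|\le T^{-1/2}$
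contributes $O(\ln\ln T/\ln T)$ to the squared norm, by the computation used for
\eqref{mod}. The region $|x-\alpha|\ge1$ contributes $O(1/\ln T)$. The rest
contributes $O(1/\ln^2T)$ by Taylor's formula.

Also $(e_T,e_T)_f\to{\rm I}$ and $(e_T,g)_f\to0$. By Lemma \ref{L2} and \eqref{br},
uniformly for bounded $a,b$,
$$
Z_T(q)=aM_T(e_T)-\tfrac12a^2\,{\rm I}+bM_T(g)-\tfrac12b^2(g,g)_f+o_P(1).
$$
So the maximizing $a$ equals $M_T(e_T)/{\rm I}+o_P(1)$, and Lemma \ref{L1}(b)
applies.
\eop

\section{Limits of the Parameter Free Property}

Theorem \ref{T2} rests on the shift-scale structure and on condition ${\cal D}$. We
examine the role of each.

\subsection{Only Shift and Scale}

In the i.i.d.\ case, a regular family generated by any group of increasing
transformations has a parameter free limit process on the quantile scale. For
\eqref{sde} only affine transformations can do this.

\begin{proposition}\label{P3}
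Assume ${\cal R},{\cal T},{\cal D}$. Suppose that for some positive function
$\lambda(\vartheta)$ the law of the process
$\lambda(\vartheta)\,\eta_\vartheta(F_\vartheta^{-1}(t))$, $0<t<1$, does not depend on
$\vartheta\in\Theta$. Then there are a shape $s$ and a function $\alpha(\vartheta)$
such that
$$
S_\vartheta(x)=\lambda(\vartheta)\,s\bigl(\lambda(\vartheta)(x-\alpha(\vartheta))\bigr)
\qquad\mbox{for almost all }x.
$$
\end{proposition}
{\bf Proof.} Put $Q_\vartheta=F_\vartheta^{-1}$. The derivative of the process in $t$
is $\lambda(\vartheta)\zeta_\vartheta(x)/f_\vartheta(x)$ at $x=Q_\vartheta(t)$. For
$x<x'$,
$$
\frac{k_{x'}}{f_\vartheta(x')}-\frac{k_x}{f_\vartheta(x)}=\frac{2}{f_\vartheta}\,\1_{(x,x']} .
$$
By \eqref{lim}, $\zeta_\vartheta/f_\vartheta$ is therefore the sum of
$2\int_0^xf_\vartheta^{-1/2}{\rm d}w$ and a locally absolutely continuous function.
So the quadratic variation of the derivative over $[t_1,t_2]$ equals
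$$
4\lambda(\vartheta)^2\int_{Q_\vartheta(t_1)}^{Q_\vartheta(t_2)}\frac{{\rm d}x}{f_\vartheta(x)}
=4\int_{t_1}^{t_2}\bigl[\lambda(\vartheta)Q_\vartheta'(t)\bigr]^2\dd t .
$$
This quantity is determined by the law of the process. Hence
$\lambda(\vartheta)Q_\vartheta'$ does not depend on $\vartheta$, that is,
$Q_\vartheta=\alpha(\vartheta)+Q/\lambda(\vartheta)$ for a single function $Q$. The
claim follows from $2S_\vartheta=(\ln f_\vartheta)'$.
\eop

\subsection{A Shape for Which the Tests Fail}

Theorem \ref{T2} covers Lipschitz shapes and also unbounded ones. One might expect
that roughness can only make the MLE converge faster, so that ${\cal D}$ is
superfluous. This is false. Let $X_0=0$ and $\vartheta_0=(0,1)\in\Theta$.

\begin{theorem}\label{T4}
There are a shape $s$ and a sequence $T_j\to\infty$ with the following properties.
The function $s(y)+y$ vanishes outside $[-1,1]$ and is H\"older of every order
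$\kappa<1$. The MLE in the family \eqref{ls} exists, and in
$\Pb_{\vartheta_0}$-probability
$$
\sqrt{T_j}\,|\hat\vartheta_{T_j}-\vartheta_0|\to\infty,\qquad
\Delta_{T_j}\to\infty,\qquad\delta_{T_j}\to\infty .
$$
In particular, for any fixed thresholds the level of both tests tends to one along
$T_j$.
\end{theorem}
{\bf Proof.} All shapes in this proof differ from $-y$ by a function of the H\"older
class $C^{1/2}$ supported in $[-1,1]$. They are admissible, and
$\rho(\vartheta,\vartheta')\le C|\vartheta-\vartheta'|^{1/2}$. By Lemma \ref{L2}, the
likelihood is continuous and the MLE exists. We want to achieve
\begin{equation}\label{bad}
\Pb_{\vartheta_0}\Bigl(\max_{\bar\Theta}L_T-\max_{\sqrt T|\vartheta-\vartheta_0|\le R}L_T>1\Bigr)>1-\nu
\end{equation}
with $R$ large and $\nu$ small. Fix $R,\nu$ and a smooth shape $s$, with invariant
density $f$ and scores $h_u$, $u=(u_1,u_2)$. In Steps 1 and 2 we obtain \eqref{bad}
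for a small perturbation of $s$. Put
$$
Z_0(u)=B_{\vartheta_0}(h_u)-\tfrac12(h_u,h_u)_f .
$$

\smallskip
{\it Step 1: a Gaussian field with a distant maximum.} Let $z_j,z_j'$ be complex
variables whose real and imaginary parts are standard normal, all independent of
each other and of $Z_0$. For $K>0$ and integers $m\ge1$, $N\ge2$, put
$\mu=K/\sqrt m$ and
$$
Y_j(t)=z_j+\mu+(z_j'+\mu)e^{it},\qquad
\Gamma(t)=\mu\sum_{j=1}^m{\rm Re}\bigl[e^{iN^jt}\,Y_j(t)\bigr].
$$
For every compact interval $J$ of positive length,
\begin{equation}\label{lac}
\max_J\Gamma\longrightarrow\mu\max_J\sum_{j=1}^m|Y_j|\qquad\mbox{as }N\to\infty .
\end{equation}
The upper bound is clear. For the lower bound, take $t_0$ in the interior of $J$.
Choose successively $t_j$ with $|t_j-t_{j-1}|\le\pi N^{-j}$ and
$e^{iN^jt_j}Y_j(t_0)=|Y_j(t_0)|$. Then $N^j|t_m-t_j|\le2\pi/N$ for $0\le j\le m$, so
$\Gamma(t_m)\to\mu\sum|Y_j(t_0)|$.

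The function $z\mapsto\Ex|z_1+z_1'+z|$ is smooth and even. Hence
$\Ex|Y_j(t)|=c_0+O(1/m)$ uniformly in $t$, where $c_0=\Ex|z_1+z_1'|$. Also $|Y_j|$
is Lipschitz with constant $|z_j'+\mu|$. The central limit theorem and Kolmogorov's
criterion give, for fixed $K$ and $m\to\infty$,
\begin{equation}\label{clt}
\frac1{\sqrt m}\sum_{j=1}^m\bigl(|Y_j(t)|-c_0\bigr)\Longrightarrow G(t)
\qquad\mbox{in }C[-\pi,\pi].
\end{equation}
Here $G$ is the centered Gaussian process with the covariance of
$|z_1+z_1'e^{it}|$. Its law does not depend on $K$. It is stationary on the circle,
and its increments between distinct points of the circle have positive variance.

A continuous Gaussian process on a compact metric space with this last property
attains its maximum at a single point almost surely \cite[Lemma 2.6]{KP}. By
stationarity this point is uniformly distributed, so $\max G>G(0)$ almost surely.
We can therefore choose $b>0$ and $\ell>R$ such that
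$$
\Pb\Bigl(\max G-\max_{|t|\le R/\ell}G>b\Bigr)>1-\nu/2 .
$$
Next choose $K$ so that $2\max_{|u|\le\pi\ell}|Z_0(u)|<Kb-1$ with probability
greater than $1-\nu/2$. By \eqref{clt} and \eqref{lac}, we can then choose $m$, and
after it $N$, so that $\max\Gamma-\max_{|t|\le R/\ell}\Gamma>Kb$ with probability
greater than $1-\nu/2$. The field $Z(u)=Z_0(u)+\Gamma(u_1/\ell)-\Gamma(0)$ then
satisfies
\begin{equation}\label{far}
\Pb\Bigl(\max_{|u|\le\pi\ell}Z-\max_{|u|\le R}Z>1\Bigr)>1-\nu .
\end{equation}

\smallskip
{\it Step 2: $Z$ is a limit of log-likelihood ratios.} Let
${\cal I}=\{N^j,N^j+1:\ 1\le j\le m\}$. Take a smooth $\chi$ supported in $[-1,1]$
with $f(0)\int\chi^2=1$, and put
$$
\varphi(y)=\mu\sqrt2\sum_{k\in{\cal I}}\cos\frac{ky}\ell,\qquad
\chi_T(y)=\sqrt{\ln T}\,\chi(y\ln T),
$$
$$
g_T(y)=T^{-1/2}\chi_T(y)\,\varphi(\sqrt Ty).
$$
We have $\sup|g_T|=O(\sqrt{\ln T/T})$ and $\sup|g_T'|=O(\sqrt{\ln T})$. Hence
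$g_T\to0$ in $C^\kappa$ for each $\kappa<1$. Moreover $g_T$ is bounded in $H^1$.

Consider the family with shape $s+g_T$, observed under $\vartheta_0$, and let
$q_u=\sqrt T(S_{\vartheta_0+u/\sqrt T}-S_{\vartheta_0})$. The $H^1$ bound gives
$\|q_u-q_{u'}\|\le C|u-u'|$. For $(\alpha,\lambda)=\vartheta_0+u/\sqrt T$ and
$|x|\le2/\ln T$ we have $\sqrt T\lambda(x-\alpha)=\sqrt Tx-u_1+o(1)$. Therefore, in
$\HH$,
\begin{align*}
q_u&=h_u+\chi_T(x)\bigl[\varphi(\sqrt Tx-u_1)-\varphi(\sqrt Tx)\bigr]+o(1)\\
&=h_u+\mu\sum_{k\in{\cal I}}\bigl[(\cos kt-1)\,e_{T,k}+\sin kt\;\tilde e_{T,k}\bigr]+o(1),
\qquad t=u_1/\ell,
\end{align*}
where $e_{T,k}$ and $\tilde e_{T,k}$ are the real and imaginary parts of
$\sqrt2\,\chi_T(x)e^{ik\sqrt Tx/\ell}$.

These functions are asymptotically orthonormal in $L^2(f)$ and asymptotically
orthogonal to $h_u$. By Lemma \ref{L1}, the finite dimensional distributions of
$M_T(q_u)-\frac12\int q_u^2\hat f_T$ converge to those of
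$$
Z_0(u)+\mu\sum_{k\in{\cal I}}\bigl[(\cos kt-1)(\xi_k+\mu)+\tilde\xi_k\sin kt\bigr],
$$
with independent standard normal $\xi_k,\tilde\xi_k$, independent of $Z_0$. The $k$th
bracket equals ${\rm Re}[(e^{ikt}-1)(\xi_k-i\tilde\xi_k+\mu)]$, so this field has
the law of $Z$. Lemma \ref{L2}, applied to the differences $q_u-q_{u'}$, shows that
the convergence holds in the space of continuous functions on $\{|u|\le\pi\ell\}$.
By \eqref{far}, the inequality \eqref{bad} holds for the shape $s+g_T$ for all
large $T$.

\smallskip
{\it Step 3: iteration.} For fixed $T,R,\nu$, the set of shapes satisfying
\eqref{bad} is open in $C^{1/2}$. Indeed, add to the shape a function $g$ of
$C^{1/2}$-norm $r\to0$. The Kullback-Leibler divergence between the two laws of the
observations is at most $Tr^2/2$, so they are close in total variation. Further,
$$
\sup|U_\vartheta g|\le Cr,\qquad
\|U_\vartheta g-U_{\vartheta'}g\|\le Cr|\vartheta-\vartheta'|^{1/2}.
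$$
By Lemma \ref{L2}, the difference of the two log-likelihoods tends to zero in
probability, uniformly in $\vartheta$. Both inequalities in \eqref{bad} are strict,
so they persist.

Start with $s^{(0)}(y)=-y$. Given a smooth $s^{(j-1)}$, Steps 1 and 2 provide
$T_j>j$ and a smooth shape $s^{(j)}$ satisfying \eqref{bad} with $T=T_j$, $R=j$,
$\nu=1/(j+1)$. This inequality persists on a closed $C^{1/2}$-ball of some radius
$r_j>0$ around $s^{(j)}$. By taking $T_j$ large, we make the norms of
$s^{(j)}-s^{(j-1)}$ in $C^{1/2}$ and in $C^{j/(j+1)}$ smaller than
$2^{-j}\min(1,r_1,\dots,r_{j-1})$.

The limit $s$ is H\"older of all orders $\kappa<1$ on $[-1,1]$ and lies in all these
balls. For this shape,
$$
\Pb_{\vartheta_0}\bigl(\sqrt{T_j}\,|\hat\vartheta_{T_j}-\vartheta_0|>j\bigr)>1-\frac1{j+1} .
$$
Condition ${\cal R}$ holds for every admissible shape. Together with compactness, it
implies that $\int(F_\vartheta-F_{\vartheta_0})^2{\rm d}F_\vartheta$ and
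$\int(f_\vartheta-f_{\vartheta_0})^2{\rm d}F_\vartheta$ are at least
$c|\vartheta-\vartheta_0|^2$ on $\bar\Theta$. By Lemma \ref{L1} and the triangle
inequality, both $\sqrt{\Delta_T}$ and $\sqrt{\delta_T}$ are at least
$c\sqrt T|\hat\vartheta_T-\vartheta_0|-O_P(1)$.
\eop

\subsection{Discussion}

The failure in Theorem \ref{T4} is caused by the estimator. For any admissible
shape, one may instead estimate $\vartheta$ by matching the mean and the variance of
$\hat f_T$. By Lemma \ref{L1} and the delta method, the limit process is then
$B_\vartheta(k_x)-\dot f_u(x)$, where the random vector $u$ makes this function
orthogonal to $1,x,x^2$. This description is invariant under affine changes of $x$.
So APF tests exist for every admissible shape, in general with other thresholds.

We do not claim that ${\cal D}$ is necessary for each individual shape, and an exact
description of the shapes for which the MLE can be used remains open. Also,
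Proposition \ref{P3} concerns the law of the whole limit process. It does not rule
out other families for which one particular functional of this process has a
parameter free law.

\end{document}
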